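# A Classification of Mixtures on Partially Ordered Scales: Algebraic Expected Utility Reduces to Probability and Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic expected utility (AEU) evaluates lotteries whose weights lie in a semiring. On the real unit interval, the admissible mixtures are known to be probabilistic, possibilistic or hybrids of the two. Weng (2006) asked what they are on a partially ordered scale. We prove that a semiring allowing conditioning satisfies one Archimedean axiom if and only if it embeds, with its order, in a product of copies of two calculi: probability and truncated ranks. Comparability, negation, cancellation and commutativity are not assumed. The axiom holds exactly when every AEU on the scale is a unanimity rule of expected utilities and ranking utilities. We also classify the continuous commutative scales. Each one is obtained, in a unique way, by gluing a family of probabilities to a possibilistic scale along a family of thresholds.

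## 1 INTRODUCTION

A decision model can be used in sequential problems when compound lotteries reduce consistently to simple ones. Probability allows such a reduction, and so do possibility theory and the rankings of Spohn (1988). Weng (2006) showed that the construction of von Neumann and Morgenstern can be carried out over a semiring, and called the resulting criterion algebraic expected utility (AEU).

It remains to know which models this framework contains. On the interval $[0,1]$ with continuous operations, Dubois, Pap and Prade (2000) proved that a mixture is possibilistic below a threshold and probabilistic above it. Their argument relies on the total order. Weng (2006, Section 5) asked for the corresponding family on partially ordered scales. Such scales could have carried new calculi, unrelated to any numerical one.

We show that they do not, once infinitesimal differences are excluded. An Archimedean axiom is necessary and sufficient for a scale to be represented by probabilities and ranks (Theorem 1). Every continuous scale that is commutative, or that allows conditioning on both sides, satisfies this axiom (Theorem 2). The threshold description then extends to partial orders (Theorem 3), and AEU becomes a unanimity rule of two classical criteria (Theorem 4).

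Section 2 sets up the framework. Section 3 introduces the axiom and proves the classification. Section 4 draws the consequences for AEU and shows that the assumptions are needed. Earlier work is discussed in Section 5, and Section 6 concludes.

## 2 FRAMEWORK

In a semiring, $(P,+,0)$ is a commutative monoid, $(P,\cdot,1)$ is a monoid, the product distributes over the sum on both sides, and $0$ is absorbing. The product need not be commutative. We write $a\le b$ when $a+x=b$ for some $x$, and we put $I=\{x:x\le1\}$. Both operations are monotone. An integer $m$ also denotes the element $1+\dots+1$.

**Definition 1** *A* scale *is a semiring such that:*

$S_1$ *(Order) The relation $\le$ is antisymmetric.*

$S_2$ *(Conditioning) If $a\le b$, then $a=bc$ for some $c\in I$.*

$S_3$ *(Boundedness) Every element is below some integer.*

Condition $S_2$ provides the plausibility of an event given a larger one. It follows from Weng's solvability condition $E_2$, which requires for all $\lambda,\mu$ a pair with $\alpha_1+\alpha_2=1$, $(\lambda+\mu)\alpha_1=\lambda$ and $(\lambda+\mu)\alpha_2=\mu$. Condition $S_3$ costs nothing, since lotteries only use $I$ and the bounded elements form a subsemiring that inherits $S_1$ and $S_2$.

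A scale is *idempotent* if $1+1=1$. Its sum is then the join $\vee$, and its top element is $1$.

Let $P_2=\{\langle\lambda,\mu\rangle:\lambda+\mu=1\}$, where $\langle\lambda,\mu\rangle\ge_2\langle\lambda',\mu'\rangle$ means $\lambda\ge\lambda'$ and $\mu\le\mu'$. A lottery on a finite set $X$ is a map $\pi:X\to P$ with sum $1$. For $u=\langle u_1,u_2\rangle:X\to P_2$,
$$AEU(\pi)=\Big\langle\sum_x\pi(x)u_1(x),\ \sum_x\pi(x)u_2(x)\Big\rangle .$$

Two scales play a special role. The first is $\mathbb R_+$ with its usual operations. The second is the Łukasiewicz scale $\mathbb L=[0,1]$, with sum $\max(x,y)$ and product $\max(0,x+y-1)$. The change of variable $r=1-x$ turns $\mathbb L$ into the calculus of ranks truncated at $1$, with sum $\min(r,r')$ and product $\min(1,r+r')$.

**Definition 2** *A* probability character *of $P$ is a semiring homomorphism $P\to\mathbb R_+$. A* rank character *is a semiring homomorphism $P\to\mathbb L$. A* character *is either of these.*

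Homomorphisms preserve $0$ and $1$, and they are automatically monotone.

We will use three elementary facts. First, every $x\ge1$ is invertible. Indeed, $S_2$ gives $xc=1$. If $x\le m$ then $mc\ge1$, so $c$ also has a right inverse, which must equal $x$.

Second, it follows that nonnegative rationals define central elements of $P$, not necessarily distinct. For a rational $\delta>0$, the inverse $(x+\delta)^{-1}$ exists, commutes with $x$ and is at most $1/\delta$.

Third, for $\alpha,\beta\in I$,
$$(\alpha+\beta)^{2k}\le4^k(\alpha^k+\beta^k),\tag{1}$$
because every word in the expansion contains one of the two letters at least $k$ times.

## 3 CLASSIFICATION OF SCALES

For $a\in I$ and $b\in P$, write $a\trianglelefteq b$ if for every $n\ge1$ there is $c\in I$ such that
$$a\le2c^n\qquad\text{and}\qquad(ac\le b\ \text{ or }\ ca\le b).$$
Our axiom is the following.

$AR$ (Archimedean property) $\quad a\trianglelefteq b\ \Rightarrow\ a\le b$.

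The inequality $a\le2c^n$ says that $c$ is almost certain relative to $a$: after $n$ independent repetitions, it retains at least half of the plausibility $a$. Axiom $AR$ says that a comparison which holds after arbitrarily slight discounts of this kind also holds without discount. A scale satisfying it is called *Archimedean*.

We first determine what each kind of character detects, and then combine the two.

### 3.1 Probability Characters

The first lemma is the extreme state argument of Kadison (1951).

**Lemma 1** *In any scale, if $\varphi(a)\le\varphi(b)$ for all probability characters, then $a\le b+\delta$ for every rational $\delta>0$.*

**Proof.** Suppose that $a\not\le b+2\delta$. Then no $z$ satisfies $a+z\le b+\delta+z$. Otherwise induction would give $ka+z\le k(b+\delta)+z$, and hence $a\le b+\delta+z/k\le b+2\delta$ for large $k$.

Let $V$ be the group of differences of $(P,+)$, which is a rational vector space, and let $V_+$ be the image of $P$. We have shown that $\delta-(a-b)\notin V_+$. Hence $-1\notin V_+$, since otherwise $S_3$ would give $V_+=V$. The functional
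$$p(v)=\inf\{q\in\mathbb Q:q-v\in V_+\}$$
is therefore finite and sublinear, and $p(a-b)\ge\delta$. The Hahn–Banach theorem gives a $\mathbb Q$-linear map $\omega:V\to\mathbb R$ with $\omega\le p$ and $\omega(a-b)\ge\delta$. It induces a *state*, that is, an additive map $P\to\mathbb R_+$ with $\omega(1)=1$.

By $S_3$, the states form a compact convex set. By the Krein–Milman theorem, some extreme state $\omega$ has $\omega(a)>\omega(b)$. If $x+x'=1$, then $\omega$ is the sum of the nonnegative additive maps $y\mapsto\omega(xy)$ and $y\mapsto\omega(x'y)$. Such a map is zero if it vanishes at $1$, and is otherwise a multiple of a state. Extremality gives $\omega(xy)=\omega(x)\omega(y)$ for $x\in I$, and then for all $x$ by scaling. So $\omega$ is a probability character with $\omega(a)>\omega(b)$. ∎

### 3.2 Rank Characters

The next lemma will take the place of commutativity.

**Lemma 2** *Let $P$ be Archimedean, $t\in I$ and $u\in P$. If $t\le u^k$ for all $k\ge1$, then $t\le2tu$ and $t\le2ut$.*

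**Proof.** Fix $n$. Put $v=2u$, $p=v+\dots+v^n$ and $c=p(1+p)^{-1}\in I$. Since $p\le v(1+p)$, we have $c\le v$. For $j\ge1$ we have $2^nt\le v^{nj}\le p^j$. Hence
$$t(1+p)^n=tp^n+\sum_{j=1}^n\binom njtp^{n-j}\le2p^n ,$$
so $t\le2c^n$. As $tc\le2tu$ and $ct\le2ut$, axiom $AR$ gives both conclusions. ∎

Write $x\preceq y$ if $x\le my$ for some integer $m\ge1$. This preorder is compatible with both operations. Identifying $x$ and $y$ when $x\preceq y\preceq x$ gives an idempotent scale $Q$, whose order is induced by $\preceq$. Dividing an element by a positive integer does not change its class.

*In the rest of Section 3.2, $P$ is assumed to be commutative or Archimedean.*

**Lemma 3** *Let $x,y\in Q$ and $s=x\vee y$.*

*(a) There are $\alpha,\beta\in Q$ such that $x=s\alpha$, $y=s\beta$, and $t(\alpha\vee\beta)=t$ for all $t\le s$.*

*(b) If $t\le zxz'$ and $t\le wyw'$ in $Q$, then $t\le wxw'\vee zyz'$.*

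**Proof.** We work in $P$, with representatives in $I$ such that $s=x+y\le1$. Choose $\alpha,\beta\in I$ with $x=s\alpha$ and $y=s\beta$, so that $s(\alpha+\beta)=s$. After dividing $t$ by an integer, the hypotheses on $t$ hold in $P$. In both parts, $t\le s$.

If $P$ is commutative, then $t$ is a multiple of $s$, so $t=t\alpha+t\beta$. This proves (a). It also proves (b), because $t\alpha\le wsw'\alpha=wxw'$ and likewise $t\beta\le zyz'$.

Now let $P$ be Archimedean. We have $t\le s(\alpha+\beta)^k\le(\alpha+\beta)^k$ for all $k$. Lemma 2 gives $t\le2t(\alpha+\beta)$, which proves (a), and also $t\le2(\alpha+\beta)t$.

For (b), use $S_2$ to write $\alpha w'=w'\alpha'$ and $\beta z'=z'\beta'$ with $\alpha',\beta'\in I$. Since $t\le w'$ and $t\le z'$, inequality (1) yields
$$t\le4^k(\alpha+\beta)^{2k}t\le16^k(\alpha^kw'+\beta^kz')=16^k(w'\alpha'^k+z'\beta'^k)\le\big(16(\alpha'+\beta')\big)^k .$$
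By Lemma 2 again, $t\le32(t\alpha'+t\beta')$. Finally, $t\alpha'\le wsw'\alpha'=ws\alpha w'=wxw'$, and likewise $t\beta'\le zyz'$. ∎

Call a totally ordered idempotent scale a *chain*. Part (b) allows $Q$ to be decomposed into chains, by the construction of Merlier (1971).

**Lemma 4** *Let $b\in Q$, and let $Z\subseteq Q$ be nonempty and downward directed, with no element $\le b$. There is a homomorphism of $Q$ onto a chain that sends $b$ to $0$ and sends no element of $Z$ to $0$.*

**Proof.** By Zorn's lemma, take a maximal set $J$ that is downward closed, is closed under joins, contains $b$ and avoids $Z$.

The complement of $J$ is downward directed. Indeed, let $x,y\notin J$. By maximality there are $g\in Z$ and $j\in J$ with $g\le x\vee j$ and $g\le y\vee j$. By $S_2$ we can write $g=xc\vee jc$, and then $xc=yc'\vee jc'$. The element $yc'$ is below $x$ and $y$. It is outside $J$ because $g\le yc'\vee j$.

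Write $x\le_Jy$ if $zyz'\in J$ implies $zxz'\in J$ for all $z,z'$. This preorder contains $\le$ and is compatible with joins and products. Moreover, $x\le_J0$ exactly when $x\in J$.

Suppose that $x$ and $y$ are incomparable for $\le_J$. Then there are $z,z',w,w'$ with $zxz',wyw'\notin J$ and $zyz',wxw'\in J$. Some $t\notin J$ lies below the first two elements, which contradicts Lemma 3(b). So the quotient by $\le_J$ is totally ordered. It satisfies $S_2$, since $x=(x\vee y)c$ is solvable in $Q$. ∎

Taking $Z$ to be a singleton shows that every inequality valid in all chains is valid in $Q$. In a chain, $(df)^n\ge\min(d,f)^{2n}\ge d^{2n}f^{2n}$. Therefore
$$d^{2n}f^{2n}\le(df)^n\quad\text{in }Q.\tag{2}$$

We now measure a chain by counting powers, as in Hölder (1901) and Clifford (1954).

**Lemma 5** *Let $T$ be a chain, $0\ne a\in T$ and $N\ge1$. Suppose that $ad=0$ implies $d^N=0$ for all $d\in T$. Then some rank character of $T$ is positive at $a$.*

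**Proof.** For a nilpotent $g$, let $M_g$ be the least exponent with $g^{M_g}=0$. The powers of $g$ decrease strictly up to that exponent.

*Case 1: the numbers $M_g$ are unbounded.* Let $\nu_g(x)$ be the least $k\ge0$ with $g^k\le x$. This function reverses the order, with $\nu_g(1)=0$ and $\nu_g(0)=M_g$. From $g^{\nu_g(x)}\le x\le g^{\max(\nu_g(x)-1,0)}$ we obtain
$$\min(M_g,\nu_g(x)+\nu_g(y)-2)\le\nu_g(xy)\le\min(M_g,\nu_g(x)+\nu_g(y)).$$
We also obtain $ag^{M_g-\nu_g(a)+1}=0$, so that $N(M_g-\nu_g(a)+1)\ge M_g$. Let $r\in[0,1]^T$ be a cluster point of $\nu_g/M_g$ along a sequence with $M_g\to\infty$. Then $1-r$ is a rank character, and $1-r(a)\ge1/N$.

*Case 2: $M_g\le M$ for all nilpotent $g$.* The set $H$ of non-nilpotent elements is upward closed. It is closed under products because $ff'\ge\min(f,f')^2$.

We claim that for $f\in H$ and $z\in T$ there is $f'\in H$ with $fz=zf'$. This is trivial for $z=0$. For $z\in H$, any $f'$ given by $S_2$ works, since $f'\ge zf'=fz$. If $z$ is nonzero and nilpotent, then $z\le f^M$, and we can write $z=f^Mc$ and $fc=cd$. Then $z=cd^M\neq0$, so $d\in H$, and $fz=cd^{M+1}=zd$. This proves the claim.

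Write $x\lesssim y$ if $xf\le y$ for some $f\in H$. This is a preorder containing $\le$, and by the claim it is compatible with products. Its quotient is a chain $T'$. The set $H$ is sent to $1$, so every $g<1$ in $T'$ has $g^M=0$. The image of $a$ is nonzero, because $af\ne0$ for $f\in H$.

Suppose that $T'$ has no largest element below $1$. For any $g<1$, choose $y$ with $g<y<1$ and write $g=yz$. Then $g'=\max(y,z)$ satisfies $g'<1$ and $g'^2\ge g$. Starting from some $g>0$ and iterating, we obtain an element below $1$ whose $M$-th power is nonzero. This is impossible.

So let $g$ be the largest element below $1$. If $g^{k+1}<x\le g^k$, write $x=g^ky$. Then $y\not\le g$, so $y=1$. Thus $T'=\{1>g>\dots>g^m=0\}$, and $g^k\mapsto1-k/m$ gives the required character. ∎

The main step is to choose the chain in Lemma 4 so that Lemma 5 applies to it.

**Lemma 6** *Let $a,b\in Q$ satisfy $\varphi(a)\le\varphi(b)$ for all rank characters of $Q$. For every $n\ge1$ there is $c\in Q$ with $a\le c^n$ and $ac\le b$.*

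**Proof.** Suppose that this fails for some $n$. The set $C=\{c:ac\le b\}$ is closed under joins. A *filter* is an upward closed set that contains $1$ and is closed under products. The filter $\{1\}$ has the property
$$af\not\le c^n\quad\text{for all }f\in F,\ c\in C.\tag{3}$$
Let $F$ be a maximal filter with this property. For $\alpha\notin F$, the elements above some $(f\alpha)^k$ with $f\in F$ form a larger filter. Hence $a(f\alpha)^k\le c^n$ for some $f\in F$, $k\ge1$ and $c\in C$.

*Step 1: if $x\vee y\ge af_0$ with $f_0\in F$, then $xf\le y$ or $yf\le x$ for some $f\in F$.*

Take $\alpha,\beta$ from Lemma 3(a). Since $y\alpha\le x$ and $x\beta\le y$, it suffices to show that one of them is in $F$. Otherwise we find common $f\in F$, $k$ and $c\in C$ with
$$f\le f_0,\qquad a(f\alpha)^k\le c^n,\qquad a(f\beta)^k\le c^n.$$
For $j\ge1$ we have $af^j\le x\vee y$, and so $af^j(\alpha\vee\beta)=af^j$. By (1),
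$$af^{2k}=a(f\alpha\vee f\beta)^{2k}\le a(f\alpha)^k\vee a(f\beta)^k\le c^n .$$
This contradicts (3).

*Step 2: choice of the chain.* Put
$$D=\{d:af\le d^{2n}\text{ for some }f\in F\},\qquad Z=\{adf:d\in D,\ f\in F\}.$$
Note that $1\in D$. Step 1 applies to any $d,d'\in D$ and gives, say, $dg\le d'$ with $g\in F$. Then $adgff'$ is below both $adf$ and $ad'f'$. So $Z$ is downward directed.

No element $adf$ of $Z$ is below $b$. Otherwise $df\in C$. Taking $f_0\in F$ with $af_0\le d^{2n}$, inequality (2) would give $af_0f^{2n}\le(df)^n$, contrary to (3).

Let $T$ be the chain given by Lemma 4. In $T$ we have $b=0$ and $a\ne0$. No $f\in F$ is nilpotent in $T$, since $f^k\ge af^k\in Z$.

*Step 3: the hypothesis of Lemma 5.* Suppose that $ad=0$ in $T$. Then $d\notin D$. Step 1, applied to $a$ and $d^{2n}$, therefore gives $d^{2n}f\le a$ for some $f\in F$. In $T$ we get
$$\min(d,f)^{2n+2}\le d^{2n}fd\le ad=0.$$
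As $f$ is not nilpotent, $d^{2n+2}=0$. Lemma 5 now gives a rank character with $\varphi(a)>0=\varphi(b)$, which is a contradiction. ∎

### 3.3 The Representation Theorem

Lemma 1 gives a comparison up to a small additive error. Lemma 6 gives a comparison up to an integer factor, which may be large. The next proposition interpolates between them.

**Proposition 1** *Let $a\in I$ and $b\in P$. In any scale, $a\trianglelefteq b$ implies $\varphi(a)\le\varphi(b)$ for all characters. If $P$ is commutative or Archimedean, the converse holds.*

**Proof.** Let the elements $c_n$ witness $a\trianglelefteq b$. We may assume that $\varphi(a)>0$. In both $\mathbb R_+$ and $\mathbb L$, the inequalities $a\le2c_n^n$ then force $\varphi(c_n)\to1$. Passing to the limit gives $\varphi(a)\le\varphi(b)$.

For the converse, fix $n$. Rank characters of $Q$ give rank characters of $P$, so Lemma 6 applies with exponent $2n$. After dividing a representative by an integer, we obtain $c_0\in I$ and an integer $K$ with
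$$ac_0\le b,\qquad a\le Ky^2,\qquad\text{where }y=c_0^n .$$
Put $\eta=1/(2n)$. Choose rationals $\rho>0$ and then $\delta>0$ such that $n(\delta/\rho+K\rho)\le\eta^n$. By Lemma 1, $a\le b+\delta$. Define
$$c_1=(b+\delta)^{-1}b,\qquad c_1'=(b+\delta)^{-1}\delta,\qquad x=ac_1'.$$
Then $c_1+c_1'=1$ and $ac_1\le b$. Also $x\le\delta$ and $x\le a\le Ky^2$. Using one of these two bounds in each term,
$$x=xy(y+\rho)^{-1}+\rho x(y+\rho)^{-1}\le(\delta/\rho+K\rho)\,y .$$
Since $1=c_1^n+\sum_{j<n}c_1'c_1^j\le c_1^n+nc_1'$, it follows that
$$a\le c_1^n+nx\le c_1^n+\eta^nc_0^n .$$
Now let $c=(1-\eta)c_1+\eta c_0\in I$. Then $ac\le b$. As $(1-\eta)^n\ge1/2$, we also have
$$2c^n\ge2(1-\eta)^nc_1^n+2\eta^nc_0^n\ge a.$$
So $a\trianglelefteq b$. ∎

We can now state the main result.

**Theorem 1** *For a scale $P$, the following are equivalent:*

*(i) $P$ is Archimedean.*

*(ii) For all $a,b\in P$, we have $a\le b$ iff $\varphi(a)\le\varphi(b)$ for every character $\varphi$.*

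*(iii) There is a semiring homomorphism from $P$ to a product of copies of $\mathbb R_+$ and $\mathbb L$ that is an order embedding.*

*In particular, every Archimedean scale is commutative.*

**Proof.** In (ii) we may assume that $a\in I$, after dividing $a$ and $b$ by an integer. Proposition 1 then gives the equivalence of (i) and (ii). Under (ii), the family of all characters defines the embedding in (iii). Conversely, the coordinates of such an embedding are characters. ∎

### 3.4 Continuous Scales

A scale is *continuous* if every downward directed set has an infimum, every upward directed set with an upper bound has a supremum, and both operations preserve these bounds in each argument. It is *$\sigma$-continuous* if this holds for monotone sequences.

Finite scales are continuous. So is any scale with a Hausdorff topology for which the operations are continuous and $I$ is compact. In that case the order is closed on each compact set $mI$, so monotone nets converge to their bounds.

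**Theorem 2** *A $\sigma$-continuous scale is Archimedean iff every $p\in I$ with $p^2=p$ is central. In particular, it is Archimedean if it is commutative, or if $a\le b$ also implies $a=c'b$ for some $c'\in I$.*

**Proof.** Necessity follows from Theorem 1. If conditioning is possible on both sides and $x\in I$, then $xp\le p$ gives $pxp=xp$, and $px\le p$ gives $pxp=px$. So $p$ is central in that case. It remains to prove sufficiency.

Let $e=\inf_k2^{-k}$. By continuity, $e$ is central, $e/2=e$ and $e^2=e$. Thus $e+e=e$. Since $e\le1$, this gives $1+e=1$. Lemma 1 and continuity show that
$$\varphi(x)\le\varphi(y)\text{ for all probability characters}\iff x\le y+e,\tag{4}$$
where the reverse implication uses $\varphi(e)=0$. We also have
$$x\le y+e\ \text{ and }\ ex\le ey\ \Longrightarrow\ x\le y.\tag{5}$$
Indeed, write $x=yc+ec$ with $c\in I$. Then $ec=e\cdot ec\le ex\le ey$, so $x\le(1+e)y=y$.

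Suppose that $a\trianglelefteq b$. Proposition 1 and (4) give $a\le b+e$. By (5), it suffices to prove that $ea\le eb$.

A witness for $n$ is also a witness for all smaller exponents. We can therefore choose witnesses $c_n$ with $ac_n\le b$ for all $n$, or with $c_na\le b$ for all $n$. Put $d=\sup_ne(c_1+\dots+c_n)\le e$. Then $ad\le eb$ or $da\le eb$. Moreover,
$$ea\le2ec_n^n=(ec_n)^n\le d^n\quad\text{for all }n.$$
Hence $ea\le p$, where $p=\inf_nd^n\le d$. By continuity $p^2=p$. Condition $S_2$ gives $p\,ea=ea$, and centrality gives $ea\,p=ea$. So $ea$ is below both $da$ and $ad$, and therefore below $eb$. ∎

We now describe the continuous commutative scales up to isomorphism. Recall that a compact Hausdorff space $\Omega$ is *extremally disconnected* if the closure of every open set is open. This holds iff $C(\Omega)$ is Dedekind complete. In that case, continuous maps from open subsets to $[0,1]$ extend to $\Omega$ (Gillman and Jerison (1960), 1H and 3N). The clopen sets then form a complete Boolean algebra, and the operations of $C(\Omega)_+$ preserve directed bounds. Let $\operatorname{supp}f$ be the closure of $\{f>0\}$.

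**Definition 3** *A* threshold system $(\Omega,G,\theta)$ *consists of:*

- *an extremally disconnected compact Hausdorff space $\Omega$, possibly empty;*
- *a continuous commutative idempotent scale $G$, possibly $\{0\}$;*
- *a map $\theta$ from the clopen sets of $\Omega$ to $G$ that preserves all joins and satisfies $\theta(A)^2=\theta(A)$.*

*Its* hybrid scale *is the following set, with coordinatewise operations:*
$$\mathcal H(\Omega,G,\theta)=\{(f,q)\in C(\Omega)_+\times G:\ q\ge\theta(\operatorname{supp}f)\}.$$

An element thus has a family of probabilities $f$ and a possibility degree $q$. The probabilities can be positive on $A$ only if $q$ reaches the threshold $\theta(A)$. An idempotent scale has no probability character, so Theorems 1 and 2 embed $G$ in a power of $\mathbb L$.

**Theorem 3** *Up to isomorphism, the continuous commutative scales are exactly the hybrid scales. The scale determines its threshold system up to isomorphism.*

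**Proof.** *Hybrid scales are continuous scales.* The set $\mathcal H$ contains $0$ and $1$. It is closed under sums because $\theta$ preserves joins. It is closed under products because $\theta$ is monotone and $\theta(A)^2=\theta(A)$.

Let $(f,q)\le(g,r)$ coordinatewise in $\mathcal H$. Then $(g-f,r)\in\mathcal H$, so the order of $\mathcal H$ is the coordinatewise order. This gives $S_1$ and $S_3$. Extend $f/g$ from $\{f>0\}$ to a continuous $h:\Omega\to[0,1]$ that vanishes outside $\operatorname{supp}f$, and write $q=rc$. Then
$$(f,q)=(g,r)\,\big(h,\ c\vee\theta(\operatorname{supp}f)\big),$$
which gives $S_2$.

The set $\mathcal H$ is closed under coordinatewise directed infima because $\theta$ is monotone. It is closed under bounded directed suprema because $\operatorname{supp}$ and $\theta$ preserve them. So $\mathcal H$ is continuous.

*Uniqueness.* In $\mathcal H$ we have $e=\inf_k2^{-k}=(0,1)$. We recover $G$ as $e\mathcal H$. We recover $C(\Omega)_+$, and hence $\Omega$, as $\mathcal H+e$. Finally, $\theta(A)$ is the least $q$ with $(1_A,q)\in\mathcal H$.

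*Existence.* Let $P$ be continuous and commutative, and let $e$ be as in the proof of Theorem 2. Then $G=eP=\{x:x\le e\}$ is a continuous commutative idempotent scale with unit $e$. Let $\Omega$ be the compact space of probability characters, and put $\hat x(\varphi)=\varphi(x)$. By (4) and (5), the homomorphism $x\mapsto(\hat x,ex)$ is an order embedding of $P$ in $C(\Omega)_+\times G$. We identify $P$ with its image. It contains $(0,q)$ for all $q\in G$.

We show that it contains $(f,e)$ for all $f\in C(\Omega)_+$. By the Stone–Weierstrass theorem, the differences $\hat x-\hat y$ are dense in $C(\Omega)$. A nonnegative difference has the form $\hat z$, because (4) gives $x+e=y+z$ for some $z$. Hence there are $z_k\ge e$ with
$$f+2^{-k-1}\le\hat z_k\le f+2^{-k}.$$
This sequence decreases. Let $z\ge e$ be its infimum, so that $\hat z\le f$. For $l\ge k$ we have $z_k\le z_l+2^{-k}$, and thus $z_k\le z+2^{-k}$. So $z=(f,e)$.

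It follows that $\{x:x\ge e\}$ is order isomorphic to $C(\Omega)_+$. Hence $C(\Omega)$ is Dedekind complete and $\Omega$ is extremally disconnected. Directed bounds in $P$ are computed coordinatewise, since $x\mapsto x+e$ and $x\mapsto ex$ preserve them.

For $A=\operatorname{supp}f$, we have
$$(f,q)\in P\iff(1_A,q)\in P.\tag{6}$$
From right to left, multiply by $(f,e)$. From left to right, multiply by $(m/(1+mf),e)$ and take the supremum over $m$.

The set $\{q:(1_A,q)\in P\}$ contains $e$, is upward closed in $G$ and is closed under products. It is therefore downward directed and contains its infimum. Call this infimum $\theta(A)$. By minimality, $\theta(A)^2=\theta(A)$, and clearly $\theta(\emptyset)=0$.

Multiplication by $(1_A,e)$ shows that $\theta(A)\le\theta(B)$ for $A\subseteq B$. Taking sums of pairs $(1_A,\theta(A))$ and using (6) shows that $\theta$ preserves finite joins. Taking directed suprema of such pairs shows that it preserves directed joins. So $(\Omega,G,\theta)$ is a threshold system, and (6) gives $P=\mathcal H(\Omega,G,\theta)$. ∎

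If $P$ is totally ordered, then $\Omega$ has at most one point. If it has one, comparing $(1,\theta(\Omega))$ with $(0,1)$ forces $\theta(\Omega)=1$. We thus recover the shape found by Dubois, Pap and Prade, namely a possibilistic chain with probability on top. Partial orders allow several thresholds at once. For example, take any $\theta_1,\theta_2\in[0,1]$ and the scale
$$\{(p_1,p_2,q)\in\mathbb R_+^2\times[0,1]:\ p_i>0\Rightarrow q\ge\theta_i\},$$
with $\max$ and $\min$ in the last coordinate.

## 4 PROPERTIES OF AEU ON ARCHIMEDEAN SCALES

### 4.1 Unanimity Representation

Each character $\varphi$ defines a complete preference $\succsim_\varphi$ on lotteries.

For a probability character, $\varphi\circ\pi$ is a probability distribution. The relation $\succsim_\varphi$ compares the expected utilities $\sum_x\varphi(\pi(x))\,\varphi(u_1(x))$.

For a rank character, put $r=1-\varphi$ and
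$$R_i(\pi)=\min_x\ \min\big(1,\ r(\pi(x))+r(u_i(x))\big),\qquad i=1,2.$$
Then $\pi\succsim_\varphi\pi'$ means $R_1(\pi)\le R_1(\pi')$ and $R_2(\pi)\ge R_2(\pi')$. This is the criterion of Giang and Shenoy (2000) with truncated real ranks. It is complete because $\min(R_1,R_2)=0$.

**Theorem 4** *A scale is Archimedean iff, for every finite $X$, every $u:X\to P_2$ and all lotteries $\pi,\pi'$,*
$$AEU(\pi)\ge_2AEU(\pi')\iff\pi\succsim_\varphi\pi'\ \text{ for every character }\varphi .$$

**Proof.** The relation $\succsim_\varphi$ compares the images of the two AEU values under $\varphi$. So the equivalence holds on Archimedean scales, by Theorem 1(ii).

Conversely, assume the equivalence, and let $a,b\in I$ satisfy $\varphi(a)\le\varphi(b)$ for all characters. Write $a+a'=b+b'=1$. Take two consequences with utilities $\langle1,0\rangle$ and $\langle0,1\rangle$, and the lotteries
$$\pi=\big(b/2,\ (1+b')/2\big),\qquad\pi'=\big(a/2,\ (1+a')/2\big).$$
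Every probability character weakly prefers $\pi$. So does every rank character, since it sends both second coordinates to $1$. Hence $a/2\le b/2$. By scaling, Theorem 1(ii) holds. ∎

On an Archimedean scale, then, two lotteries are incomparable only when two of these numerical criteria disagree about them.

### 4.2 Transfer of Laws and Testability

Consider an implication whose conclusion and finitely many premises are inequalities between semiring expressions. By Theorem 1, it holds in all Archimedean scales iff it holds in $\mathbb R_+$ and in $\mathbb L$. For instance, $2ab\le a^2+b^2$ holds in every Archimedean scale. Validity is decidable, because both basic scales are definable in the ordered field of real numbers.

The same reasoning applies to observed choices. Take finitely many states and consequences, and a finite list of weak preferences between acts, of which $m$ are negated. Suppose that an AEU on an Archimedean scale fits the list. Each negated preference is witnessed by one character, and every character preserves the asserted preferences. So an AEU on a product of at most $m$ basic scales also fits the list. In particular, the existence of a fit is decidable.

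### 4.3 Role of the Assumptions

*Conditioning cannot be dropped.* Consider the monomials of degree at most two in commuting variables $s,t$. Take the sets of such monomials that are closed under multiples. Add them by union and multiply them elementwise, discarding higher degrees. This finite commutative semiring satisfies $S_1$ and $S_3$. It satisfies $AR$ because $c^3=0$ for all $c\neq1$. Yet the sets $a$ and $b$ generated by $s$ and $t$ have $ab\not\le a^2+b^2$, so no embedding exists.

*Axiom $AR$ is not automatic.* The finite nonnegative hyperreals form a commutative scale. For a positive infinitesimal $\varepsilon$, we have $1\trianglelefteq1-\varepsilon$.

*Centrality is needed in Theorem 2.* Take ordinal ranks, with minimum as sum and ordinal addition as product. Group them into five classes: zero, the positive integers, $\omega$, the ordinals strictly between $\omega$ and $\omega\cdot2$, and all remaining ones. The quotient is a chain $1>p>a>b>0$, which is finite and hence continuous. It has $p^2=p$, $pa=a$ and $ap=b$, so it is not Archimedean.

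## 5 RELATED WORKS

The closest result in decision theory is that of Dubois, Pap and Prade (2000). It concerns a continuous t-norm and t-conorm on $[0,1]$, with distributivity required only for sums below $1$. It remains the basis of later work on hybrid models, such as Dubois, Guillaume and Rico (2023). Theorem 3 gives its counterpart for semirings of any dimension. Theorem 1 needs neither a topology nor order completeness.

Partial orders have also been studied in the tradition of Cox's theorem. Arnborg and Sjödin (2015) discuss a robustness assumption, according to which a partially ordered calculus is a family of totally ordered ones. They work with a negation and strictly monotone operations. Westerbaan, Westerbaan and van de Wetering (2020) embed every $\omega$-complete effect monoid in the product of a Boolean algebra and the unit interval of some $C(\Omega)$, and deduce commutativity. In both settings the sum is cancellative, which excludes possibility and ranks. The latter theorem allows a partial sum and derives division, so it and ours do not contain one another.

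Fritz (2023) compares elements of a commutative preordered semiring through homomorphisms to the real and tropical semifields, under a polynomial growth condition. Proposition 1 is in the same spirit. His theorem describes asymptotic and catalytic comparisons. Theorem 1 characterizes the order itself, and it covers nilpotent elements, which no homomorphism to a semifield can detect. This is why the ranks must be truncated.

Several special cases and ingredients are classical. The probabilistic part goes back to Kadison (1951). On the idempotent side, Clifford (1954) treated naturally ordered commutative chains, and Belluce (1986) represented semisimple MV-algebras by functions. Lemma 3 was suggested by the proof that Archimedean lattice-ordered groups are commutative (see Bernau (1965)). The maximal filter in Lemma 6 was suggested by the analysis of subdirectly irreducible hoops in Blok and Ferreirim (2000). Jipsen and Montagna (2006, 2010) proved that finite GBL-algebras are commutative, and embedded classes of GBL-algebras in poset products. Our proof assumes neither residuals nor meets, and its sum need be neither idempotent nor cancellative.

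## 6 CONCLUSION

We have determined the mixtures available to AEU on partially ordered Archimedean scales with conditioning. All of them are represented by probabilities and truncated ranks, and the Archimedean axiom is exactly the condition for this representation. On continuous commutative scales, the two parts interact only through thresholds.

Two cases are not fully covered. For commutative non-Archimedean scales, such as those underlying lexicographic models, Proposition 1 identifies what the characters detect but does not describe the remaining infinitesimal structure. Calculi whose sum is only partially defined would also need a further argument, since our proofs use the element $1/2$.

## References

Arnborg, S. and Sjödin, G. (2015). What is the plausibility of probability? arXiv:1511.07373.

Belluce, L. P. (1986). Semisimple algebras of infinite valued logic and bold fuzzy set theory. *Canad. J. Math.* 38.

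Bernau, S. J. (1965). Unique representation of Archimedean lattice groups and normal Archimedean lattice rings. *Proc. London Math. Soc.* 15.

Blok, W. J. and Ferreirim, I. M. A. (2000). On the structure of hoops. *Algebra Universalis* 43.

Clifford, A. H. (1954). Naturally totally ordered commutative semigroups. *Amer. J. Math.* 76.

Dubois, D., Guillaume, R. and Rico, A. (2023). Eliciting hybrid probability-possibility functions and their decision evaluation models. *ISIPTA*, PMLR 215.

Dubois, D., Pap, E. and Prade, H. (2000). Hybrid probabilistic-possibilistic mixtures and utility functions. In *Preferences and Decisions under Incomplete Knowledge*. Physica-Verlag.

Fritz, T. (2023). Abstract Vergleichsstellensätze for preordered semifields and semirings I. *SIAM J. Appl. Algebra Geom.* 7. arXiv:2003.13835.

Giang, P. H. and Shenoy, P. P. (2000). A qualitative linear utility theory for Spohn's theory of epistemic beliefs. *UAI*.

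Gillman, L. and Jerison, M. (1960). *Rings of Continuous Functions*. Van Nostrand.

Hölder, O. (1901). Die Axiome der Quantität und die Lehre vom Mass. *Ber. Verh. Sächs. Ges. Wiss. Leipzig* 53.

Jipsen, P. and Montagna, F. (2006). On the structure of generalized BL-algebras. *Algebra Universalis* 55.

Jipsen, P. and Montagna, F. (2010). Embedding theorems for classes of GBL-algebras. *J. Pure Appl. Algebra* 214.

Kadison, R. V. (1951). A representation theory for commutative topological algebra. *Mem. Amer. Math. Soc.* 7.

Merlier, T. (1971). Sur les demi-groupes réticulés et les o-demi-groupes. *Semigroup Forum* 2.

Spohn, W. (1988). Ordinal conditional functions: a dynamic theory of epistemic states. In *Causation in Decision, Belief Change, and Statistics*. Kluwer.

Weng, P. (2006). Axiomatic foundations for a class of generalized expected utility: algebraic expected utility. *UAI*. arXiv:1206.6867.

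Westerbaan, A., Westerbaan, B. and van de Wetering, J. (2020). A characterisation of ordered abstract probabilities. *LICS*. arXiv:1912.10040.
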